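# Sharp Growth Thresholds for the Convergence of the Objective Values in an Inertial Proximal-Gradient Penalization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the penalization parameters $\beta_n$ of the inertial proximal-gradient penalization scheme may grow before the objective function values cease to converge. We assume that $\beta_n$ is nondecreasing, that the step sizes are proportional to $1/\beta_n$ and lie in $\ell^2\setminus\ell^1$, and that the problem satisfies the usual hypotheses, including the Attouch–Czarnecki condition. The values converge to the optimal value for all such problems if and only if $\beta_n=O(n)$. Every other schedule fails for a smooth problem in $\ell^2$, and produces unbounded values for a problem in $\mathbb R^3$ with one quadratically penalized linear constraint. For affine or polyhedral feasible sets, under a Slater condition and provided that $\beta_{2n}=O(\beta_n)$, the exact criterion is $\beta_n=O\big(n(\sum_{j\le n}1/\beta_j)^2\big)$. The critical growth in this case is $n(\ln n)^{2/3}$.

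**Keywords** Proximal-gradient algorithm · Inertial algorithm · Penalization · Bilevel optimization · Counterexample

**Mathematics Subject Classification** 47H05 · 65K05 · 90C25

## 1 Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The functions $g,h:\mathcal H\to\mathbb R$ are convex, their gradients are Lipschitz continuous with constants $L_g$ and $L_h$, and $\min g=0$. We are concerned with the problem

$$\min_{x\in C}F(x),\qquad F:=f+h,\qquad C:=\arg\min g. \tag{1}$$

Its optimal value $F_*$ is supposed to be finite and its solution set $\mathcal S$ nonempty. Boţ, Csetnek and Nimana [6] proposed the following method for (1).

**Algorithm 1** Given $\alpha\in[0,1)$, positive sequences $\{\lambda_n\}$ and $\{\beta_n\}$, and points $x_0,x_1\in\mathcal H$, set
$$x_{n+1}:=\operatorname{prox}_{\lambda_nf}\big(x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla h(x_n)-\lambda_n\beta_n\nabla g(x_n)\big)\qquad\forall n\ge1.$$

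They proved that $x_n$ converges weakly to a solution and that $F(x_n)\to F_*$. Their hypotheses bound the increments $\beta_{n+1}-\beta_n$ from above, and hence force $\beta_n=O(n)$. This restriction descends from the condition $\dot\beta\le k\beta$ of Attouch and Czarnecki [1], and it also appears in [7, 8, 12, 13].

It is known that the restriction is not needed for ergodic convergence [2]. Without inertia, it is not needed for convergence of the iterates in finite dimension either [8, Theorem 3]. Ergodic results for another inertial variant were recently obtained in [14]. Concerning the values, the closest result we know is [5, Theorem 2.3]. For $\alpha=0$ and power schedules $\beta_n\sim n^\delta$ with $\delta\le1$, it gives $g(x_n)=o(1/n)$ and $|F(x_n)-F_*|=o(n^{\delta-1})$ under geometric conditions on $g$. These results do not decide whether the values converge for a schedule such as $\beta_n\sim n\ln n$, whose reciprocals are still not summable.

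We settle this question for nondecreasing $\beta_n$, constant $\lambda_n\beta_n$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$, keeping the hypotheses of [6] on the problem. Write $\tau_n:=\sum_{j\le n}1/\beta_j$.

- The values converge to $F_*$ for all problems exactly when $\beta_n=O(n)$ (Theorem 1). Necessity holds already for smooth problems in $\ell^2$, and also for problems in $\mathbb R^3$ with quadratic $g$.
- Suppose that $\beta_{2n}=O(\beta_n)$. The values converge to $F_*$ for all problems with affine or polyhedral $C$ that satisfy a Slater condition exactly when $\beta_n=O(n\tau_n^2)$ (Theorem 2). Necessity holds already in $\mathbb R^2$.

Both statements hold for each $\alpha\in[0,1)$. In all our counterexamples the iterates converge weakly to a solution, so it is only the second conclusion of [6] that fails.

We use the standard notions of convex analysis [4]. The symbols $\delta_M$, $\sigma_M$, $N_M$ and $P_M$ denote the indicator function, support function, normal cone and projection of a closed convex set $M$, and $g^*$ is the Fenchel conjugate of $g$. Note that $g^*\ge\sigma_C$. A polyhedron is a finite intersection of closed half-spaces. By Opial's lemma, a sequence converges weakly to a point of $\mathcal S$ if its distance to each point of $\mathcal S$ converges and all its weak sequential cluster points lie in $\mathcal S$.

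## 2 Technical Lemmas

The following conditions on the parameters are in force in the rest of the paper.

**Assumption 1** The numbers $\alpha\in[0,1)$ and $\gamma>0$ are fixed, $\{\beta_n\}$ is positive and nondecreasing, the sequence $\varepsilon_n:=1/\beta_n$ lies in $\ell^2\setminus\ell^1$, and $\lambda_n=\gamma\varepsilon_n$.

We call problem (1) *admissible* if

- (I) $\partial(f+\delta_C)=\partial f+N_C$;
- (II) $F$ is bounded from below;
- (III) $\gamma L_g<2(1-\alpha)$;
- (IV) $\sum_{n\ge1}(g^*-\sigma_C)(\varepsilon_np)<+\infty$ for every $p\in\operatorname{ran}N_C$.

*Remark 1* Condition (IV) is the Attouch–Czarnecki condition. A constant product $\lambda_n\beta_n$ is also the choice made in [6, Remark 2]. For an admissible problem, all requirements of [6, Assumption 1] hold from some index on, except possibly the bounds on the increments of $\beta_n$ and $1/\lambda_n$.

We put $\rho:=\gamma/(1-\alpha)$, $\varepsilon_0:=\varepsilon_1$ and
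$$v_n:=x_n-x_{n-1},\qquad \hat x_n:=x_n+\frac{\alpha}{1-\alpha}v_n,$$
$$\Psi_n:=g+\varepsilon_n(F-F_*),\qquad W_n:=\Psi_n(x_{n+1})+\frac{\alpha}{2\gamma}\|v_{n+1}\|^2 .$$
The points $\hat x_n$ come from the analysis of the heavy ball method in [9], and $W_n$ is an inertial version of the energy in [1, Lemma 3.3]. The iteration reads

$$\hat x_{n+1}=\hat x_n-\rho\big(\nabla g(x_n)+\varepsilon_n\nabla h(x_n)+\varepsilon_n\xi_{n+1}\big),\qquad \xi_{n+1}\in\partial f(x_{n+1}). \tag{2}$$

The letter $K$ denotes positive constants that depend only on $\alpha$ and $\gamma$ and may change from line to line.

**Lemma 1** *Let $n\ge1$ and $\kappa>0$ satisfy $(L_g+\varepsilon_nL_h)/2\le1/\rho-\kappa$. Then, for every $w\in\operatorname{dom}f$,*

$$\|\hat x_{n+1}-w\|^2+2\rho\big(\Psi_n(x_{n+1})-\Psi_n(w)\big)\le\|\hat x_n-w\|^2+K\|v_{n+1}\|^2. \tag{3}$$

*If $x_n\in\operatorname{dom}f$, then also*

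$$W_n+\kappa\|v_{n+1}\|^2\le W_{n-1}+(\varepsilon_{n-1}-\varepsilon_n)\big(F_*-F(x_n)\big). \tag{4}$$

*Proof* The subgradient inequality for $f$, together with convexity and the Descent Lemma for $g+\varepsilon_nh$, gives
$$\Psi_n(x_{n+1})-\Psi_n(w)\le\frac1\gamma\langle\alpha v_n-v_{n+1},x_{n+1}-w\rangle+\Big(\frac1\rho-\kappa\Big)\|v_{n+1}\|^2 .$$
Taking $w=x_n$ and using $2\langle v_n,v_{n+1}\rangle\le\|v_n\|^2+\|v_{n+1}\|^2$ yields (4). For (3), use $\alpha v_n-v_{n+1}=(1-\alpha)(\hat x_n-\hat x_{n+1})$ and
$$2\langle\hat x_n-\hat x_{n+1},x_{n+1}-w\rangle\le\|\hat x_n-w\|^2-\|\hat x_{n+1}-w\|^2+\|\hat x_{n+1}-x_{n+1}\|^2.\qquad\square$$

The next lemma shows that rates of the type found in [5] hold with inertia and without any restriction on the growth of $\beta_n$.

**Lemma 2** *For an admissible problem the following statements are true.*

*(i) $\lim_n\|x_n-u\|$ exists for every $u\in\mathcal S$, and $\sum_n\varepsilon_n|F(x_{n+1})-F_*|<+\infty$.*

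*(ii) There are numbers $0\le\theta_m=o(\varepsilon_m)$ such that $W_n\le(3W_m+\theta_m)/2$ for all large $m$ and all $n\ge m$.*

*(iii) $g(x_n)+\sum_{j\ge n}\|v_j\|^2=o(1/n)$ and $|F(x_n)-F_*|=o(\beta_n/n)$.*

*Proof* By (III), Lemma 1 applies with a fixed $\kappa$ for all large $n$. Summing (4) and using (II), we see that $W_n$ and $g(x_n)$ are bounded and that $\sum_n\|v_n\|^2<+\infty$.

Let $u\in\mathcal S$. By (I) there is $p\in N_C(u)$ with $-p\in\partial F(u)$. The numbers $\theta_n:=(g^*-\sigma_C)(4\varepsilon_np)$ are summable by (IV). The function $t\mapsto g^*(tp)-t\langle p,u\rangle$ is convex and vanishes at $0$, so both $\theta_n$ and $\theta_n/\varepsilon_n$ are nonincreasing. Since $\sum_n\varepsilon_n=+\infty$, we get $\theta_n=o(\varepsilon_n)$. By the Fenchel–Young inequality, for every $x$,

$$4\varepsilon_n\big(F_*-F(x)\big)\le\langle4\varepsilon_np,x-u\rangle\le g(x)+\theta_n,\qquad\text{hence}\qquad 4\Psi_n(x)\ge3g(x)-\theta_n. \tag{5}$$

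(i) Inequality (3) with $w=u$ now shows that $\|\hat x_n-u\|$ converges and that the nonnegative numbers $\Psi_n(x_{n+1})+\theta_n/4$ are summable. By (5), so are $g(x_n)$, $|W_n|$ and $\varepsilon_n|F(x_{n+1})-F_*|$. As $v_n\to0$, statement (i) follows.

(ii) Set $G_m:=\sup_{j>m}g(x_j)$. By (5), $F_*-F(x_j)\le(G_m+\theta_m)/(4\varepsilon_m)$ for $j>m$. Summing (4) therefore gives

$$W_n+\kappa\sum_{j=m+2}^{n+1}\|v_j\|^2\le W_m+\frac{G_m+\theta_m}4\qquad\forall n\ge m. \tag{6}$$

Since $4W_n\ge3g(x_{n+1})-\theta_m$, taking the supremum over $n$ yields $G_m\le2W_m+\theta_m$. Thus the right-hand side of (6) is at most $(3W_m+\theta_m)/2$.

(iii) By summability, there is $m\in[n/2,n-2]$ with $|W_m|+\theta_m=o(1/n)$. The bounds just proved then show that $g(x_n)$, $\theta_n$, $W_n$ and $\sum_{j\ge n}\|v_j\|^2$ are $o(1/n)$. For the last of these, let the upper index in (6) tend to infinity. Finally,
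$$-\tfrac14\big(g(x_{n+1})+\theta_n\big)\le\varepsilon_n\big(F(x_{n+1})-F_*\big)\le W_n.\qquad\square$$

So far (IV) has been used only for multiples of Lagrange multipliers. Its validity for all normal vectors is the source of the second threshold.

**Lemma 3** *If the problem is admissible and $C$ is a polyhedron or a closed affine subspace, then $\operatorname{dist}(x_n,C)=o(1/\tau_n)$.*

*Proof* For $p\in\operatorname{ran}N_C$ and $m<n$, summing Fenchel–Young inequalities at the point $x_n$ gives

$$(\tau_n-\tau_m)\big(\langle p,x_n\rangle-\sigma_C(p)\big)\le n\,g(x_n)+\sum_{j=m+1}^n(g^*-\sigma_C)(\varepsilon_jp). \tag{7}$$

Letting first $n$ and then $m$ tend to infinity, we obtain from Lemma 2(iii) and (IV) that

$$\limsup_{n\to\infty}\tau_n\big(\langle p,x_n\rangle-\sigma_C(p)\big)\le0. \tag{8}$$

A polyhedron is described by finitely many inequalities $\langle p_i,x\rangle\le\sigma_C(p_i)$ with $p_i\in\operatorname{ran}N_C$. By Hoffman's bound [10], $\operatorname{dist}(x,C)$ is at most a constant times the largest violation of these inequalities. So in this case (8) suffices.

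Let $C$ be affine. Then $\operatorname{ran}N_C$ is a closed subspace containing $y_n:=\tau_n(x_n-P_Cx_n)$, and (8) says that $y_n\rightharpoonup0$. Suppose that $\|y_n\|\ge c>0$ infinitely often. Among these indices choose $n_1<n_2<\cdots$ such that
$$\tau_{n_k}\ge2\tau_{n_{k-1}},\qquad n_kg(x_{n_k})\le2^{-k},\qquad|\langle y_{n_k},y_{n_l}\rangle|\le4^{-k}\quad(l<k).$$
As $\{y_n\}$ is bounded, the series $p:=\sum_ky_{n_k}/k$ converges in $\operatorname{ran}N_C$, and $\langle p,y_{n_k}\rangle\ge c^2/k-k4^{-k}$. For large $k$, inequality (7) gives
$$\sum_{j=n_{k-1}+1}^{n_k}(g^*-\sigma_C)(\varepsilon_jp)\ge\frac12\Big(\frac{c^2}k-k4^{-k}\Big)-2^{-k}.$$
Summing over $k$ contradicts (IV). $\square$

We call an admissible problem *regular* if $C$ is a polyhedron or a closed affine subspace and, in addition, $f$ is finite and continuous at some point of $C$. The latter requirement is our Slater condition.

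**Lemma 4** *If the problem is regular, $\beta_{2n}=O(\beta_n)$ and $\beta_n=O(n\tau_n^2)$, then $F(x_n)\to F_*$.*

*Proof* The sequence $\{x_n\}$ is bounded and its weak cluster points lie in $C$, so $\liminf F(x_n)\ge F_*$.

Fix $\eta>0$ and put $c:=F_*+\eta$. For large $m$, let $i=i(m)$ be the last index $i\le m$ with $F(x_i)\le c$. By Lemma 2(i), this index exists, $i\to\infty$, and $\tau_m-\tau_i$ stays bounded. Moreover, $\tau_i^2=O(i)$ by the Cauchy–Schwarz inequality. Lemmas 2 and 3 therefore give

$$d:=\operatorname{dist}(x_i,C)=o(1/\tau_m),\qquad\sum_{j\ge i}\|v_j\|^2=o(1/\tau_m^2). \tag{9}$$

Following Robinson's error bound argument [15], we construct $w\in C$ with $F(w)\le c$ and $\|w-x_i\|=O(d)$. We may assume that $d>0$. Choose $\bar x\in C$, $R>0$ and $B\ge c$ such that $F\le B$ on the closed ball of radius $R$ about $\bar x$. With $t:=d/(R+d)$, the point
$$w':=(1-t)x_i+t\Big(\bar x+\frac Rd(P_Cx_i-x_i)\Big)=(1-t)P_Cx_i+t\bar x$$
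lies in $C$ and satisfies $F(w')\le c+t(B-c)$. For large $m$ we have $t':=t(B-c)/\eta\le1$. Then $w:=(1-t')w'+t'u$, with a fixed $u\in\mathcal S$, has the required properties.

Sum (3) for this $w$ over the indices $j=i,\dots,2m-1$. For $i\le j<m$ we have $\Psi_j(x_{j+1})\ge\Psi_j(w)$, by the choice of $i$. For $j\ge m$ we have $\Psi_j(w)\le\eta\varepsilon_m$. In view of (9),
$$\frac1m\sum_{j=m}^{2m-1}W_j\le\eta\varepsilon_m+o\Big(\frac1{m\tau_m^2}\Big)=(\eta+o(1))\varepsilon_m .$$
Apply Lemma 2(ii) starting from an index at which $W_j$ does not exceed this average. For $n\in\{2m-1,2m\}$ we get
$$F(x_{n+1})-F_*\le\beta_nW_n\le\frac{\beta_{2m}}{\beta_m}\Big(\frac{3\eta}2+o(1)\Big).$$
Since $\eta$ was arbitrary, the proof is complete. $\square$

For the counterexamples we need estimates that are uniform in the data. From now on,
$$L:=\frac{(1-\alpha)^2}{4\gamma}.$$

**Lemma 5** *Suppose that $f,g,h$ are nonnegative and vanish at $0$, that $L_g\le L$ and $L_h\le L\beta_1$, and that $x_0=x_1\in\operatorname{dom}f$.*

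*(i) We have $\sum_n\varepsilon_nF(x_{n+1})\le K(\|x_1\|^2+W_0)$ and*
$$g(x_n)+\sum_{j\ge n}\|v_j\|^2\le K\min\Big\{W_0,\frac{\|x_1\|^2+W_0}n\Big\}\qquad\forall n\ge1.$$

*(ii) Let $w_n\in\operatorname{dom}f$ satisfy $w_1=x_1$ and $w_{n+1}=w_n-\rho q_n$, and put $E_n:=\Psi_n(w_n)+g^*(q_n)-\langle q_n,w_n\rangle\ge0$. Then*
$$\sup_n\|x_n-w_n\|^2\le K\Big(W_0+\sum_n\big(E_n+\|q_n\|^2\big)\Big).$$

*Proof* (i) Here $F_*=0$, and Lemma 1 applies for all $n\ge1$ with $\kappa=3/(4\rho)$. By (4), the nonnegative sequence $W_n$ is nonincreasing and $\kappa\sum_{j\ge n+2}\|v_j\|^2\le W_n$. Summing (3) with $w=0$ gives
$$(n+1)W_n\le\sum_{j\ge0}W_j\le K(\|x_1\|^2+W_0).$$
Together with $v_1=0$, this proves (i).

(ii) We have
$$\Psi_n(x_{n+1})\ge\langle q_n,x_{n+1}\rangle-g^*(q_n)=\Psi_n(w_n)+\langle q_n,x_{n+1}-w_n\rangle-E_n.$$
Expanding the square and using (3) with $w=w_n$, we obtain
$$\|\hat x_{n+1}-w_{n+1}\|^2\le\|\hat x_n-w_n\|^2+2\rho E_n+2\rho\langle q_n,\hat x_{n+1}-x_{n+1}\rangle+\rho^2\|q_n\|^2+K\|v_{n+1}\|^2 .$$
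The last three terms add up to at most $K(\|q_n\|^2+\|v_{n+1}\|^2)$. It remains to sum and to use (i). $\square$

## 3 Three Counterexamples

All three examples satisfy the hypotheses of Lemma 5, and hence (II) and (III).

The first one uses a slow rotation through the coordinates of $\ell^2$, an idea taken from the examples of Baillon [3] and Hundal [11]. Two further ingredients are needed. The rotation is timed so that it crosses the region $\{h>0\}$ while the step sizes add up to almost nothing. Also, the support function of $C$ is positive away from the origin, which will yield (IV) in every direction.

**Lemma 6** *Let $\sup_n\beta_n/n=+\infty$. There are an admissible problem on $\ell^2$, with $f=0$ and compact $C$, and starting points such that $x_n$ converges weakly to a solution and $\limsup F(x_n)>F_*$.*

*Proof* *Step 1: the sets.* Let $\{e_k\}$ be the canonical basis, $m_k:=10\cdot2^k$ and $\omega_k:=\pi/(2m_k)$. Starting at $a_0:=e_1$, we define points $a_1,a_2,\dots$ in successive *turns*. The $k$th turn has $m_k$ steps. Each of them rotates the current point by the angle $\omega_k$ towards $e_{k+1}$ in the plane spanned by $e_k$ and $e_{k+1}$, and multiplies it by $\cos^2\omega_k$. Since
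$$\prod_k\cos^{2m_k}\omega_k\ge1-\sum_k\frac{\pi^2}{4m_k}\ge\frac34,$$
we have $3/4\le\|a_i\|\le1$. Clearly $a_i\rightharpoonup0$.

Let $d_i$ be the unit vector in the direction $a_{i-1}-a_i$. In the plane of the $i$th step, take orthonormal coordinates in which $a_{i-1}=\|a_{i-1}\|(\cos\omega_k,-\sin\omega_k)$ and $a_i=\|a_{i-1}\|(\cos^2\omega_k,0)$. The first coordinate of $d_i$ is positive and the second is negative. For $j\ge i$, the projection of $a_j$ onto this plane has norm at most $\|a_i\|$ and nonnegative second coordinate. Hence
$$\langle d_i,a_i\rangle>0,\qquad\langle d_i,a_j\rangle\le\langle d_i,a_i\rangle\quad\forall j\ge i.$$

Choose $c_k\in(0,1/k]$ such that $\max\{c_k,c_{k+1}\}\le\langle d_i,a_i\rangle$ for all steps $i$ of the $k$th turn, and set
$$C:=\overline{\operatorname{conv}}\{\pm c_ke_k:k\ge1\},\qquad C_i:=\overline{\operatorname{conv}}\big(C\cup\{a_j:j\ge i\}\big).$$
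Then $C$ is compact and $\sigma_{C_i}(d_i)=\langle d_i,a_i\rangle$. For each $p\ne0$ we have $\sigma_C(p)>0$ and $\langle p,a_j\rangle\to0$, so

$$\sigma_{C_i}(p)=\sigma_C(p)\quad\text{for all large }i. \tag{10}$$

In particular, $\bigcap_iC_i=C$.

*Step 2: the functions.* Let $A$ be a large integer. Below we shall choose integers $T_i$ with

$$T_1\ge A,\qquad T_{i+1}\ge2^iAT_i. \tag{11}$$

Put $\mu_i:=\|a_{i-1}-a_i\|/(\rho T_i)\le1/(\rho T_i)$. With $\mathbb B$ the closed unit ball, define
$$g_0:=\delta_{\mathbb B}+\sum_{i\ge1}\mu_i\operatorname{dist}(\cdot,C_i),\qquad g(x):=\min_y\Big\{g_0(y)+\frac L2\|x-y\|^2\Big\},$$
$$h(x):=\frac{L\beta_1}2\sum_{k\ge1}\Big(\langle x,e_{2k}\rangle-\frac12\Big)_+^2 .$$
The Moreau envelope $g$ has an $L$-Lipschitz gradient and satisfies $g\le g_0$ and $\arg\min g=C$. Its conjugate $g^*=g_0^*+\|\cdot\|^2/(2L)$ is finite everywhere. Since $g_0\ge\mu_i\operatorname{dist}(\cdot,C_i)$,

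$$g^*(q)\le\sigma_{C_i}(q)+\frac{\|q\|^2}{2L}\qquad\text{whenever }\|q\|\le\mu_i. \tag{12}$$

By (10) and (12), for every $p$ we have $(g^*-\sigma_C)(\varepsilon_np)\le\varepsilon_n^2\|p\|^2/(2L)$ for large $n$. Thus the problem is admissible. As $h=0$ on $C$, we have $\mathcal S=C$. Lemma 2 and Opial's lemma then give weak convergence to a solution.

*Step 3: the timing.* Take $x_0=x_1=w_1=a_0$. Let $w_n$ traverse the segments $[a_{i-1},a_i]$ one after the other, the $i$th in $T_i$ equal steps, so that $q_n=\mu_id_i$ along it. On this segment $w_n\in C_j$ for $j<i$, and $\operatorname{dist}(w_n,C_i)\le\langle d_i,w_n-a_i\rangle$. By (12),
$$E_n\le\sum_{j>i}\mu_j+\frac{\mu_i^2}{2L}+\varepsilon_nh(w_n).$$
Also $W_0\le\sum_i\mu_i$. Consequently, (11) and Lemma 5(ii) give

$$\sup_n\|x_n-w_n\|^2\le K\Big(\frac1A+\sum_n\varepsilon_nh(w_n)\Big). \tag{13}$$

We choose the durations in the turns $2k-1$ and $2k$ together, for $k=1,2,\dots$. The first segment of this pair receives a duration $N_k$, and the other durations are fixed by equality in (11). On the first segment $h$ vanishes. The others take $B_kN_k$ iterations in total, where $B_k$ does not depend on $N_k$, and all these iterations have index greater than $N_k$. The pair therefore contributes at most $L\beta_1B_kN_k/\beta_{N_k}$ to the sum in (13). By hypothesis, we can take $N_k$ compatible with (11) and such that this number is at most $2^{-k}/A$.

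For large $A$ we conclude that $\|x_n-w_n\|\le1/8$ for all $n$. At the end of turn $2k-1$ we have $\langle w_n,e_{2k}\rangle\ge3/4$, and hence $h(x_n)\ge L\beta_1/128$. Since $F_*=0$, the lemma follows. $\square$

The other two examples share a planar construction. Given positive numbers with $r_1\le1/10$ and $r_{k+1}\le r_k/10$, let
$$\varphi(s):=2s-\sum_{k\ge1}2^{-k}(s-3r_k)_+,\qquad D:=\{(s,z)\in\mathbb R^2:z\le\varphi(s)\}.$$
The function $\varphi$ is concave, with slopes in $[1,2]$. Let $\ell_k$ be the affine function that agrees with $\varphi$ at $2r_k$ and $4r_k$, and put
$$\Delta_k:=2^{-k-1}r_k,\qquad M_k:=4k/\Delta_k.$$
Then

$$\varphi(s)-\ell_k(s)=\Delta_k\Big(1-\frac{|s-3r_k|}{r_k}\Big)\ \text{ on }[2r_k,4r_k],\qquad\varphi<\ell_k\ \text{ elsewhere}. \tag{14}$$

So the graphs of the $\ell_k$ cut disjoint caps of height $\Delta_k$ from $D$, and these caps shrink to the origin. The objective will be large inside the caps. Superscripts will denote the coordinates of a subgradient.

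**Lemma 7** *Let $\sup_n\beta_n/(n\tau_n^2)=+\infty$. There are a regular problem on $\mathbb R^2$, with $h=0$ and $C$ a line, and starting points such that $x_n$ converges to a solution and $\limsup F(x_n)=+\infty$.*

*Proof* *Step 1: the data.* For integers $N_1<N_2<\cdots$ with $\tau_{N_1}\ge1$, put
$$r_k:=\frac{10^{-k}}{\tau_{N_k}},\qquad\mu_k:=\frac{r_k}{2\rho N_k},\qquad\mu_0:=+\infty.$$
Define $G$ by $G(0)=0$, $G'(s)=Ls$ for $s\le0$, and
$$G'(s):=\sup_{k\ge0}\min\{\mu_k,\,L(s-5r_{k+1})_+\}\qquad\text{for }s\ge0.$$
This derivative is nondecreasing, $L$-Lipschitz and positive for $s>0$. Let
$$g(s,z):=G(s),\qquad f(s,z):=\delta_D(s,z)+\sum_{k\ge1}M_k\big(z-\ell_k(s)\big)_+ .$$
Then $C=\{s=0\}$, $F_*=0$ and $0\in\mathcal S$. Moreover, $f$ vanishes near the point $(0,-1)\in C$.

Take $x_0=x_1=(1,\varphi(1))$ and write $x_n=(s_n,z_n)$. Since $\|x_1\|^2\le5$ and $W_0\le L/2$, Lemma 5 gives $\|v_n\|\le K_0/\sqrt n$ with $K_0$ independent of the $N_k$. We choose the $N_k$ so that

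$$5M_k\varepsilon_{N_k}\le\mu_k,\qquad\frac{K_0}{\sqrt{N_k}}\le\frac{r_k}2,\qquad\mu_k\le\frac{Lr_k}2. \tag{15}$$

The first condition asks that $\beta_{N_k}/(N_k\tau_{N_k}^2)$ exceed a number depending only on $k$ and $\rho$, which the hypothesis allows. The other two hold for all large $N_k$, because $\{\varepsilon_n\}\in\ell^2$ implies $\tau_n=o(\sqrt n)$. We record that

$$G'(s)\le\mu_k+L(s-5r_k)_+\quad\forall s\in\mathbb R,\qquad G'(s)\ge\mu_k\quad\forall s\ge r_k. \tag{16}$$

*Step 2: condition (IV).* We must show that $\sum_nG^*(\varepsilon_np)<+\infty$ for every $p\in\mathbb R$. For $p\le0$ the terms equal $\varepsilon_n^2p^2/(2L)$. If $\mu_k<q\le\mu_{k-1}$, then $G'(5r_k+q/L)\ge q$, and so $G^*(q)\le5r_kq+q^2/L$. For $p>0$ it follows that
$$\sum_nG^*(\varepsilon_np)\le\frac{p^2}L\sum_n\varepsilon_n^2+5p\sum_kr_k\sum_{n:\,p\varepsilon_n>\mu_k}\varepsilon_n .$$
Each inner sum is finite. By (15), $\mu_k\ge k\varepsilon_{N_k}$, so for $k\ge p$ the inner sum is at most $\tau_{N_k}$. As $r_k\tau_{N_k}=10^{-k}$, condition (IV) holds. The Slater condition implies (I), so the problem is regular.

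*Step 3: the $k$th cap is not reached before time $N_k$.* Since $f$ is nonincreasing in $s$, we have $\xi_n^s\le0$. Fix $k$ and put $a_n:=s_n-5r_k+\rho\mu_kn$. By (16), whenever $a_n\ge0$,
$$a_{n+1}\ge(1+\alpha-\gamma L)a_n-\alpha a_{n-1}.$$
The number $t:=(1+\alpha)/2$ satisfies $1+\alpha-\gamma L-\alpha/t\ge t$. As $a_1\ge a_0\ge0$, induction gives $a_n\ge ta_{n-1}\ge0$. Thus $s_n\ge5r_k-\rho\mu_kn$ for all $n$ and $k$. Letting $k\to\infty$ shows that $s_n\ge0$, and we also obtain

$$s_n>4r_k\qquad\forall n\le N_k. \tag{17}$$

*Step 4: the iterates stay on the boundary of $D$.* The function $\chi(s,z):=z-\varphi(s)$ is convex and $\sqrt5$-Lipschitz. Suppose that $\chi(x_{n-1})=\chi(x_n)=0$. Then $\chi(x_n+\alpha v_n)\ge0$ by convexity. As the slopes of $\varphi$ are at least $1$, the point $x':=x_n+\alpha v_n-\gamma\nabla g(x_n)$ satisfies $\chi(x')\ge\gamma G'(s_n)\ge0$.

Assume that $\chi(x_{n+1})<0$. Since $x_{n+1}=x'-\lambda_n\xi_{n+1}$, we have $\xi_{n+1}\ne0$. Near an interior point of $D$, only finitely many terms of the series defining $f$ can be nonzero. By (14), therefore, $s_{n+1}\in(2r_k,4r_k)$ for some $k$, and $\|\xi_{n+1}\|\le\sqrt5M_k$. Now (17) gives $n\ge N_k$, and (15) gives $s_n\ge r_k$. By (15) and (16),
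$$\chi(x_{n+1})\ge\gamma\mu_k-5\gamma\varepsilon_{N_k}M_k\ge0,$$
a contradiction. As $x_{n+1}\in D$, induction shows that $z_n=\varphi(s_n)$ for all $n$.

Since $g(x_n)\to0$, we conclude that $x_n\to0$. Let $n$ be the first index with $s_n\le7r_k/2$. By (15) and (17), $s_n\ge3r_k$. Hence (14) gives $f(x_n)\ge M_k\Delta_k/2=2k$. $\square$

In this example, condition (IV) made us tie the size of the $k$th cap to $1/\tau_{N_k}$. Without the Slater condition, a third variable allows us to fix the caps in advance.

**Lemma 8** *Let $\sup_n\beta_n/n=+\infty$. There are an admissible problem on $\mathbb R^3$, with $h=0$ and $g(s,z,y)=\frac L2y^2$, and starting points such that $x_n$ converges to a solution and $\limsup F(x_n)=+\infty$.*

*Proof* *Step 1: the data.* Take $r_k:=10^{-k}$. For positive numbers $\zeta_k$ and $\eta_k$ with $\eta_{k+1}\le\eta_k/2$, define
$$\tilde f(s,z,y):=\delta_{D\times[0,\infty)}(s,z,y)+\sum_{k\ge1}M_k\Big(z-\ell_k(s)-\frac y{\zeta_k}\Big)_+,$$
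$$f(s,z,y):=\tilde f(s,z,y)+\sum_{k\ge1}\eta_k(s-3r_k)_+ .$$
Then $C=\{y=0\}$, $F_*=0$ and $0\in\mathcal S$. Condition (IV) holds because $\{\varepsilon_n\}\in\ell^2$.

Since $f-\tilde f$ is given by a real-valued convex function, it suffices to verify (I) for $\tilde f$. Near every nonzero point of $C\cap\operatorname{dom}f$, the function $\tilde f$ is polyhedral, and the sum formula for polyhedral functions applies [16, Theorem 23.8].

Now let $\xi\in\partial(\tilde f+\delta_C)(0)$. The function $\tilde f+\delta_C$ vanishes at $(-1,-2,0)$, at $(0,-1,0)$ and at the points $(r_k,\varphi(r_k),0)$, and $\varphi(r_k)/r_k\to2$. Hence $(\xi^s,\xi^z)$ is a nonnegative multiple of $(-2,1)$. As $D\subseteq\{z\le2s\}$ and $\tilde f\ge0$, we get $(\xi^s,\xi^z,0)\in\partial\tilde f(0)$. This proves (I).

*Step 2: the parameters.* Take $x_0=x_1=(1,\varphi(1),0)$ and write $x_n=(s_n,z_n,y_n)$. Then $W_0\le2\varepsilon_1\eta_1$. By Lemma 5 there is $K_0$, depending only on $\alpha$ and $\gamma$, such that for $W_0\le1$

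$$\sum_n\varepsilon_nf(x_{n+1})\le K_0,\qquad y_n^2+\hat y_n^2+\sum_{j\ge n}\|v_j\|^2\le K_0\min\Big\{W_0,\frac1n\Big\}. \tag{18}$$

Put $b_k:=\Delta_k/A$, where $A\ge1$ is a large constant depending only on $\alpha$ and $\gamma$. Let $N_0:=1$ and choose $\eta_1$ with $2\varepsilon_1\eta_1\le\min\{1,b_1^2/K_0\}$. Given $N_{k-1}$ and $\eta_k$, the hypothesis allows us to choose $N_k>N_{k-1}$ with

$$\frac{K_0}{N_k}\le b_{k+1}^2,\qquad\eta_kb_k(\tau_{N_k}-\tau_{N_{k-1}})>K_0,\qquad\frac{M_kN_k}{b_k\beta_{N_k}}+\frac{2\sqrt{K_0}}{\rho N_k}<\frac{Lb_k\Delta_k}2. \tag{19}$$

We then set $\zeta_k:=b_k/\sqrt{N_k}$ and $\eta_{k+1}:=\min\{\eta_k/2,\,b_k^2/\tau_{2N_k}\}$. By (18),

$$y_n^2+\sum_{j\ge n}\|v_j\|^2\le b_k^2\qquad\forall n\ge N_{k-1}. \tag{20}$$

As $f$ is nonincreasing in $y$, the last coordinate of (2) reads

$$\hat y_{n+1}=\hat y_n-\rho Ly_n+\rho\varepsilon_n|\xi_{n+1}^y|. \tag{21}$$

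Together with (18), this gives

$$\sum_{j\le n}\varepsilon_j|\xi_{j+1}^y|\le K\sqrt n. \tag{22}$$

*Step 3: the iterates wait near the tip of the $k$th cap.* Let $w_k:=(3r_k,\varphi(3r_k),\zeta_k\Delta_k)$. We prove by induction on $k$ that

$$\|x_n-w_k\|\le\Delta_k/12\qquad\text{for }N_k\le n\le2N_k. \tag{23}$$

At time $N_{k-1}$ we have $s\ge3r_k$ and $z\ge\varphi(3r_k)$. This follows from the choice of $x_1$ if $k=1$, and from the induction hypothesis otherwise. Let $N_{k-1}\le n\le2N_k$.

Since $\tilde f$ is nonincreasing in $s$, we have $\xi_j^s\le2\eta_{k+1}$ whenever $s_j<3r_k$. Sum the first coordinate of (2) from the last index $i\in[N_{k-1},n]$ with $s_i\ge3r_k$. By (20) and the choice of $\eta_{k+1}$,
$$s_n\ge3r_k-K_1b_k,$$
where $K_1$ depends only on $\alpha$ and $\gamma$. For large $A$, the right-hand side exceeds $2r_k$.

Next let $i$ be the last index in $[N_{k-1},n]$ with $z_i\ge\varphi(3r_k)-2K_1b_k$. For $i<j\le n$, the bound on $s_j$ shows that $z_j<\varphi(s_j)$. Also $s_j>2r_k$ and $z_j<\varphi(3r_k)$, so $(s_j,z_j)$ lies in no cap other than possibly the $k$th. Thus only the $k$th term of $\tilde f$ and the constraint $y\ge0$ contribute to $\xi_j^z$ and $\xi_j^y$. It follows that $\xi_j^z\le\zeta_k|\xi_j^y|$. Summing the second coordinate of (2), and using (20) and (22), we get
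$$z_n\ge\varphi(3r_k)-Kb_k .$$

By (18) and the second condition in (19), there is $m\in[N_{k-1},N_k]$ with $s_m\le3r_k+b_k$. The two lower bounds, the inequality $z_m\le\varphi(s_m)$ and (20) then give $\|\hat x_m-w_k\|\le Kb_k$. Furthermore,
$$\sum_{j\le2N_k}\Psi_j(w_k)\le LN_k\zeta_k^2+2\eta_{k+1}\tau_{2N_k}\le Kb_k^2 .$$
Summing (3) with $w=w_k$ from the index $m$ yields $\|x_n-w_k\|\le Kb_k$ for $N_k\le n\le2N_k$. The constant is independent of $k$ and $A$, so (23) holds once $A$ is large.

The points $w_k$ tend to $0$, and $\lim\|x_n\|$ exists by Lemma 2. Hence (23) implies $x_n\to0$.

*Step 4: the values.* Let $N:=N_k$. For $N\le n\le2N$, inequality (23) gives $s_n\in(2r_k,4r_k)$ and $z_n-\ell_k(s_n)\ge3\Delta_k/4$.

Suppose that $f(x_n)<k=M_k\Delta_k/4$ for all these $n$. Then $y_n>\zeta_k\Delta_k/2$. In particular, the constraint $y\ge0$ is inactive, and so $|\xi_n^y|\le M_k/\zeta_k$. Summing (21) over $N\le n<2N$, we find
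$$\frac{\rho LN\zeta_k\Delta_k}2\le2\sqrt{\frac{K_0}N}+\frac{\rho NM_k}{\beta_N\zeta_k}.$$
After division by $\rho\sqrt N$, this contradicts the last condition in (19). Hence $f(x_n)\ge k$ for some $n\in[N_k,2N_k]$. $\square$

## 4 Thresholds for the Convergence of the Objective Function Values

We can now prove the main results. In both theorems, the statements about Algorithm 1 refer to all choices of starting points.

**Theorem 1** *Under Assumption 1, the following statements are equivalent:*

*(i) $\beta_n=O(n)$;*

*(ii) $F(x_n)\to F_*$ for every admissible problem;*

*(iii) $F(x_n)\to F_*$ for every admissible problem on $\ell^2$ with $f=0$ and compact $C$;*

*(iv) $\{F(x_n)\}_{n\ge2}$ is bounded for every admissible problem on $\mathbb R^3$ in which $h=0$ and $g$ is a positive multiple of the squared distance to a plane.*

*If they hold, then for every admissible problem $x_n$ converges weakly to a point of $\mathcal S$.*

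*Proof* Lemma 2(iii) shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv). If (i) fails, then (iii) fails by Lemma 6 and (iv) fails by Lemma 8.

When $g(x_n)\to0$ and $F(x_n)\to F_*$, weak lower semicontinuity places all weak cluster points in $\mathcal S$. The last assertion therefore follows from Lemma 2 and Opial's lemma. $\square$

**Theorem 2** *Let Assumption 1 hold and let $\beta_{2n}=O(\beta_n)$. The following statements are equivalent:*

*(i) $\beta_n=O(n\tau_n^2)$;*

*(ii) $F(x_n)\to F_*$ for every regular problem;*

*(iii) $\{F(x_n)\}_{n\ge2}$ is bounded for every regular problem on $\mathbb R^2$ in which $h=0$ and $C$ is a line.*

*If they hold, then for every regular problem $x_n$ converges weakly to a point of $\mathcal S$. The implication from (iii) to (i) does not require $\beta_{2n}=O(\beta_n)$.*

*Proof* Lemma 4 shows that (i) implies (ii), which implies (iii). Lemma 7 shows that (iii) implies (i). Weak convergence follows as in Theorem 1. $\square$

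*Remark 2* Let $\beta_n:=n(\ln(n+1))^q$ with $q\in[0,1]$. Then Assumption 1 holds and $\beta_{2n}=O(\beta_n)$. The sum $\tau_n$ has order $(\ln n)^{1-q}$ for $q<1$, and order $\ln\ln n$ for $q=1$. Convergence of the values to $F_*$ is therefore guaranteed

- for all admissible problems if and only if $q=0$;
- for all regular problems if and only if $q\le2/3$.

The range $0<q\le2/3$ shows that neither part of the definition of regularity can be dropped from Theorem 2. The example of Lemma 6 satisfies the Slater condition, and the example of Lemma 8 has an affine feasible set.

*Remark 3* For $\alpha=0$, our examples concern the non-inertial methods of [2, 8, 12, 13]. Theorem 3 of [8] proves convergence of the iterates under bounded inf-compactness, with no growth condition, and makes no claim about the values in that case. However, Corollary 13(i) in the arXiv version of [8] also lists convergence of the values among its conclusions. Every function on a finite-dimensional space is boundedly inf-compact, so Lemmas 7 and 8 show that this additional conclusion does not hold in general.

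## 5 Conclusions

For nondecreasing penalization parameters and step sizes $\lambda_n=\gamma/\beta_n$ in $\ell^2\setminus\ell^1$, the bounded increment hypothesis of [6] can be replaced by $\beta_n=O(n)$. No weaker condition preserves the convergence of the objective function values for all admissible problems. For regular problems and schedules with $\beta_{2n}=O(\beta_n)$, the Attouch–Czarnecki condition provides exactly an additional factor $\tau_n^2$. We have not determined the criterion for regular problems without this last hypothesis, nor treated nonmonotone schedules.
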